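# Counting the outputs of a combinatorial optimization layer: learning by experience without perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pipeline that predicts edge weights with $d$ parameters and then runs Kruskal's algorithm can output more and more trees as the graph grows. How many of them are essentially different? We show that, up to an $\varepsilon$ fraction of their edges, there are only $(\rho/\varepsilon)^{O(d\log 2d)}$, where $\rho$ is the density of the graph. The size of the graph and the magnitude of the features play no role. We deduce that, for Lipschitz costs, unperturbed learning by experience on $n$ instances has excess risk $O(\sqrt{d\log(2\rho)/n})$, and we prove that this rate is optimal. Previous bounds either grow with the size of the instances or smooth the pipeline. Finally, we show that the three applications of Parmentier (2021) fall in three different regimes. For two stage spanning trees, every empirical minimizer learns at a rate independent of the size. For single machine scheduling, some empirical minimizers fail but another learner succeeds. For vehicle scheduling, no learner does.

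## 1 Introduction

Parmentier (2021) builds heuristics for hard combinatorial problems from three components. A linear model gives each element $i$ of an instance $x$ the weight $\langle w,\phi_i\rangle$, where $\phi_i\in\mathbb R^d$ is a feature vector. A combinatorial optimization layer solves an easy problem with these weights. A decoder then produces a solution of the hard problem, whose normalized cost we denote by $\ell(w,x)\in[0,1]$. Given i.i.d. instances $x_1,\dots,x_n$, *learning by experience* minimizes $\hat L_n$ in place of $L$, where
$$\hat L_n(w)=\frac1n\sum_{i=1}^n\ell(w,x_i),\qquad L(w)=\mathbb E\,\ell(w,x).$$

Parmentier's bound on the excess risk does not depend on the size of the instances. It concerns a smoothed loss, in which Gaussian noise is added to $w$, and balancing the noise against the sampling error gives a rate of about $n^{-1/4}$. In his experiments, however, the unperturbed loss performs about as well, and he suggests that further assumptions might make the noise optional.

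The usual way to analyze an unperturbed loss is to count the outputs of the layer. But two large solutions that differ in a few elements have almost the same normalized cost. We therefore ask the following question.

> *How many macroscopically different solutions can a layer produce as $w$ ranges over $\mathbb R^d$, and does this number grow with the instance?*

**Kruskal pipelines.** The layer is a connected loopless multigraph $G=(V,E)$ with $m$ edges, whose spanning trees have $r=|V|-1\ge1$ edges. We order the edges by increasing $\langle w,\phi_e\rangle$, break ties by a fixed numbering, and denote this order by $\prec_w$. The layer returns the minimum spanning tree $T(w)$ for $\prec_w$, and $\ell(w,x)=c_x(T(w))$. For $\rho,\kappa\ge1$, we call the instance *$(\rho,\kappa)$-regular* if $c_x$ takes values in $[0,1]$ and
$$m\le\rho r,\qquad |c_x(T)-c_x(T')|\le\kappa\,\frac{|T\setminus T'|}{r}\quad\text{for all spanning trees }T,T'.$$
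We assume nothing about the features, which may depend on the whole instance.

**Running example: two stage spanning tree.** An edge can be bought in the first stage at cost $c_e$, or in scenario $s$ of the second stage at cost $d_{es}$. Parmentier's layer is Kruskal's algorithm on a multigraph with one copy of each edge per stage. The decoder keeps the forest $F$ of first stage edges and completes it optimally in each scenario. It then returns the better of this solution and the best solution with no first stage edge.

Suppose that all costs have absolute value at most $W$. Adding an edge $e$ to $F$ changes the first stage cost by at most $W$. It also changes each optimal completion cost by at most $W$: a completion of $F$ gives one of $F+e$ by deleting an edge, and a completion of $F+e$ gives one of $F$ by adding $e$. Passing from $F$ to $F'$ through $F\cap F'$, we obtain
$$|\mathrm{cost}(T)-\mathrm{cost}(T')|\le 4W\,|T\setminus T'|.\tag{1}$$
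Hence $\rho$ and $\kappa$ are constants on grids with bounded costs and a normalization proportional to $|V|$.

**Related works.** Data-driven algorithm design (Gupta and Roughgarden, 2017; Balcan et al., 2021) bounds the pseudo-dimension of the loss by counting its pieces. For Kruskal pipelines this gives an excess risk $O(\sqrt{d\log m/n})$, which is the best distribution-free bound we know of for the unperturbed loss. Balcan, Sandholm and Vitercik (2020) obtain better bounds when the loss is assumed to be uniformly close to a simpler function of $w$. Aubin-Frankowski et al. (2024) extend the analysis of perturbed pipelines, and control the bias of the perturbation under conditions on the law of the predicted weights.

The exact number of trees $T(w)$ is the subject of the parametric spanning tree problem. Along a line of parameters it is $O(mr^{1/3})$ (Dey, 1998) and can be $\Omega(m\log r)$ (Eppstein, 2023). Approximation schemes in parametric optimization (Helfrich et al., 2022) approximate the objective of the layer. This does not control $c_x$, since trees of nearly equal predicted weight can be disjoint.

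Our main proof runs a parallel algorithm on an unknown parameter, an idea of Megiddo (1983). As in Cole (1987), each step resolves only a weighted fraction of the pending comparisons. From Chong, Han and Lam (2001) we take the observation that a component needs only its lightest edges to distinct neighbors in the near future.

**Contributions.**

1. We bound the number of macroscopically different outputs of a Kruskal layer independently of the size of the graph, and polynomially in $\rho/\varepsilon$ for each $d$ (Theorem 1).
2. We deduce an $n^{-1/2}$ learning rate that needs no perturbation and does not depend on the size (Theorem 2). It is optimal whenever $\kappa$ or $d$ is bounded (Theorem 3).
3. We show that no such result holds for the vehicle scheduling layer, or for the greedy algorithm on general matroids (Theorem 3).
4. We show that the scheduling pipeline can be learned at a rate independent of the size, but not by an arbitrary empirical minimizer (Theorem 4).

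Sections 2 to 5 prove these four theorems in turn. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We regard the features as part of the instance, and take the set of instances countable to avoid measurability issues.

## 2 The number of essentially different trees

Let $N(\varepsilon)$ be the smallest number of parts in a partition of $\mathbb R^d$ such that $|T(w)\setminus T(w')|\le\varepsilon r$ whenever $w$ and $w'$ lie in the same part.

**Theorem 1.** *If $m\le\rho r$, then for all features and all $\varepsilon\in(0,1/2]$,*
$$\log N(\varepsilon)\le C\,d\,\log\frac\rho\varepsilon\;\min\Big\{\log 2d,\ \log\frac1\varepsilon\Big\}.$$

It is not enough to approximate the order of the edges. If the edges come in parallel pairs of almost equal weight, reversing a vanishing fraction of all comparisons replaces the whole tree. The comparisons that matter depend on $w$, and we have to discover them adaptively. Sections 2.2 and 2.3 do this in two ways, one for each term of the minimum.

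### 2.1 Background on cuttings and packings

Consider finitely many items with features in $\mathbb R^d$, ordered by $\prec_w$. We say that $f$ *precedes $e$ on* a set $\Omega\subseteq\mathbb R^d$ if $f\prec_we$ for all $w\in\Omega$. A pair is *settled* on $\Omega$ if one of its items precedes the other on $\Omega$. Let $\mu$ be a nonnegative weight on pairs, with total weight $|\mu|$, and let $\theta\in(0,1/2]$.

**Lemma 1 (cutting).** *There is a partition of $\mathbb R^d$ into at most $(2d/\theta)^{Cd}$ relatively open polyhedral cones, on each of which the unsettled pairs have weight at most $\theta|\mu|$.*

This is a version of the cutting lemma of Clarkson (1987). Since we need to track both ties and the dependence on $d$, we prove it in Appendix A.

**Lemma 2 (packing).** *There is a partition of $\mathbb R^d$ into at most $(C/\theta)^d$ parts such that, for any $w,w'$ in the same part, the pairs ordered differently by $\prec_w$ and $\prec_{w'}$ have weight at most $\theta|\mu|$.*

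*Proof.* If $e$ is numbered before $f$, then $e\prec_wf$ if and only if $\langle w,\phi_e-\phi_f\rangle\le0$. The orders therefore form a set system of VC dimension at most $d$ on the pairs. By Haussler (1995), under any probability measure, a subfamily of such a system with pairwise distances above $\eta$ has at most $\mathrm e(d+1)(2\mathrm e/\eta)^d$ members. Take a maximal subfamily with $\eta=\theta/2$, and assign each $w$ to a nearest member. ∎

In what follows, weights given several times to the same pair are added.

### 2.2 A bound polynomial in $\rho/\varepsilon$

We partition $\mathbb R^d$ recursively. Each step applies Lemma 1 with a constant $\theta$, and we show that $O(\log(\rho/\varepsilon))$ steps suffice.

**States.** A state consists of:

- a nonempty set $\Omega\subseteq\mathbb R^d$;
- a forest $F$ contained in $T(w)$ for every $w\in\Omega$, whose components on $V$ we call *clusters*;
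- a mass $\omega(X)\ge1$ for each cluster $X$.

We denote the total mass by $B$. It is at least the number of clusters.

A *half-edge* is a pair $(u,e)$ where $u$ is an endpoint of $e$. Its *source* is the cluster of $u$, and its *target* is the cluster of the other endpoint. Let $K(u,e)$ consist of the source and of all clusters joined to the source by an edge that precedes $e$ on $\Omega$. The half-edge is *alive* if its target is not in $K(u,e)$, and *dead* otherwise. Its *height* $h(u,e)$ is the total mass of $K(u,e)$. The potential of the state is
$$\Phi=\sum_{(u,e)\text{ alive}}h(u,e)^{-3}.$$
When $\Omega$ shrinks, the sets $K(u,e)$ grow. Thus dead half-edges stay dead and heights do not decrease.

**Lemma 3 (sorting step).** *Let $A=2^{22}$. Keeping $F$ and $\omega$ unchanged, we can split $\Omega$ into at most $(2d)^{Cd}$ parts, each of which has potential $\Phi'\le(\Phi+AB)/2$.*

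*Proof.* Fix a cluster $X$ and an integer $j\ge0$, and set $t=2^{j+2}$ and $b=2^{j+10}$. Consider the alive half-edges with source $X$ and height in $[2^j,2^{j+1})$. Each contributes between $8^{-j-1}$ and $8^{-j}$ to $\Phi$.

Any set of more than $b^2$ of them contains a *block*, that is, $b$ half-edges whose targets are either all equal or all distinct. Extract disjoint blocks until at most $b^2$ half-edges remain. Over all $X$ and $j$, the remaining half-edges contribute at most
$$B\sum_{j\ge0}2^{2j+20}\,8^{-j}=AB/2,$$
and the blocks satisfy $\sum_{\text{blocks}}b\,8^{-j}\le8\Phi$.

Give weight $8^{-j}/b$ to each pair of edges in a block, so that $|\mu|\le4\Phi$. Apply Lemma 1 with $\theta=2^{-12}$, and let $\Omega'$ be a nonempty intersection of $\Omega$ with one of the cones.

Consider a block with $U$ pairs unsettled on $\Omega'$. Call a member *low* if fewer than $t$ members of the block precede it on $\Omega'$, and let $y$ be the number of low members. Counting each settled pair of low members at its later member gives
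$$\binom y2\le U+y(t-1),\qquad\text{hence}\qquad y(y-2t)\le2U.$$
If $y\ge4t=b/64$, then $y-2t\ge b/128$, so $y\le256U/b$. In all cases, $y\le b/64+256U/b$.

A member that is not low is now dead if the targets of the block are equal. If they are distinct, it has height at least $t$, and contributes at most $8^{-j}/64$. The new contribution of the block is therefore at most $8^{-j}(b/32+256U/b)$. Summing over the blocks gives at most $\Phi/4+256\,\theta|\mu|\le\Phi/2$. ∎

**Lemma 4 (merging step).** *Suppose that $\Phi\le2AB$ and that there are at least two clusters. We can split $\Omega$ into at most $(2d)^{Cd}$ parts, each of which carries a state with $B/2\le B'\le3B/4$ and $\Phi'\le8\Phi$.*

*Proof.* Call a cluster $X$ *light* if $\omega(X)<2$. Its *candidates* are the alive half-edges with source $X$ and $K(u,e)=\{X\}$. For every $w\in\Omega$, the first edge leaving $X$ in the order $\prec_w$ is a candidate, and it belongs to $T(w)$ by the cut property.

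Each candidate of a light cluster contributes more than $1/8$ to $\Phi$, so there are at most $16AB$ of them in total. Hence at most $B/8$ light clusters have more than $128A$ candidates. For each other light cluster, give weight $1$ to every pair of its candidates. Then $|\mu|\le(128A)^2B$. Apply Lemma 1 with $\theta=(128A)^{-2}/8$, and let $\Omega'$ be a nonempty intersection of $\Omega$ with one of the cones.

For all but at most $B/4$ light clusters, every pair of candidates is settled on $\Omega'$. The first edge leaving such a cluster is the same for all $w\in\Omega'$. Add all these edges to $F$, which remains contained in $T(w)$ for $w\in\Omega'$. Give each new cluster $X'$ the mass
$$\omega'(X')=\max\Big\{1,\ \frac12\sum_{X\subseteq X'}\omega(X)\Big\}.$$
Clearly $B'\ge B/2$. The sum in this formula is less than $2$ only if $X'$ is a single light cluster that was not merged. There are at most $B/4$ of those, so $B'\le3B/4$.

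Finally, each cluster of the old set $K(u,e)$ is contained in a cluster of the new one. Dead half-edges thus stay dead, and heights are at worst halved. This gives $\Phi'\le8\Phi$. ∎

**Proof of Theorem 1 with the factor $\log2d$.** Start from $\Omega=\mathbb R^d$, $F=\emptyset$ and $\omega\equiv1$. Then $B=r+1$ and $\Phi\le2m\le2\rho B$. By Lemma 3, $k$ sorting steps turn a potential $\Phi$ into at most $2^{-k}\Phi+AB$. After $\lceil\log_22\rho\rceil$ steps, we therefore have $\Phi\le2AB$ on every part.

We then repeat the following phase. One merging step multiplies the mass by at most $3/4$ and leaves $\Phi'\le16AB\le32AB'$. Five sorting steps then restore $\Phi'\le2AB'$.

We stop when $F$ is a spanning tree or $B\le\varepsilon r$, which happens after $O(\log(1/\varepsilon))$ phases. On each final part, all the trees $T(w)$ contain $F$ and have at most $\varepsilon r$ other edges. The recursion has depth $O(\log(\rho/\varepsilon))$ and branching at most $(2d)^{Cd}$, which gives the bound. ∎

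### 2.3 A bound linear in $d$

**Proof of Theorem 1 with the factor $\log(1/\varepsilon)$.** We simulate Borůvka's algorithm and tolerate a few wrong edges. For a forest $F$, let $T_F(w)$ be the minimum spanning tree for $\prec_w$ among those containing $F$. Forcing one more edge changes this tree by at most one exchange, and does not change it if the edge is already in it. Hence, whenever $F\cup J$ is a forest,
$$|T_F(w)\setminus T_{F\cup J}(w)|\le|J\setminus T_F(w)|,\tag{2}$$
as we see by forcing the edges of $J\cap T_F(w)$ first.

Let $H=\lceil\log_2(4/\varepsilon)\rceil$ and $k=\varepsilon r/(6H)$. We perform $H$ rounds, starting with the single part $\mathbb R^d$ and $F=\emptyset$.

Consider a part with its forest $F$, and let $\nu$ be the number of vertices of $G/F$, from which we delete loops. If $\nu=1$, we do nothing. Otherwise, call a vertex of $G/F$ *small* if its degree is at most $2m/k$. Fewer than $k$ vertices are not small. At each small vertex, give weight $1$ to every pair of incident edges, so that $|\mu|\le2m^2/k$. Refine the part using Lemma 2 with $\theta=k^2/(2m^2)$.

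In each new part, choose a point $w_0$, and let $J$ consist of the first edge for $\prec_{w_0}$ at each small vertex. Then $F\cup J\subseteq T_F(w_0)$ is a forest, and $|J|\ge(\nu-k)/2$. For any $w$ in the new part, at most $k$ small vertices have a different first edge, so $|J\setminus T_F(w)|\le k$. Replace $F$ by $F\cup J$. By (2), this changes $T_F(w)$ by at most $k$ exchanges, and it leaves at most $(\nu+k)/2$ vertices.

After $H$ rounds, $\nu\le k+2^{1-H}r$. For $w,w'$ in the same final part, the triangle inequality gives
$$|T(w)\setminus T(w')|\le2Hk+k+2^{1-H}r\le\varepsilon r.$$
There are at most $(Cm^2/k^2)^{dH}$ parts, and $m/k\le6H\rho/\varepsilon$. ∎

**Remark.** This second proof uses linearity only through the VC dimension in Lemma 2. It holds for any model whose pairwise comparisons have VC dimension at most $v$, with $v$ in place of $d$. For a ReLU network with $p$ weights and depth $\Lambda$ applied to each edge, $v=O(p\Lambda\log p)$ (Bartlett et al., 2019).

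## 3 Learning rate and approximation ratio without perturbation

**Theorem 2.** *Suppose that the instances are almost surely $(\rho,\kappa)$-regular, and let*
$$D=d\,\log(2\kappa\rho)\,\min\{\log2d,\ \log2\kappa\}.$$
*With probability at least $1-\delta$, every $w\in\mathbb R^d$ satisfies*
$$L(w)-\inf L\ \le\ \big(\hat L_n(w)-\min\hat L_n\big)+C\sqrt{\frac Dn}+\sqrt{\frac{2\log(2/\delta)}n}.$$

We first discuss the statement. The size of the instances may be unbounded, and so may the features and the parameters. The benchmark $\inf L$ is the best unperturbed pipeline.

**Approximation ratio.** Consider the maximum weight two stage spanning tree problem, in which all costs are nonpositive. Let $c^*(x)<0$ be the optimal cost, and take as loss the relative gap $(\mathrm{cost}-c^*)/|c^*|$. Suppose that $m\le\rho r$ and $|c^*|\ge4Wr/\kappa$. By (1), the instances are $(\rho,\kappa)$-regular.

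If the features include the first stage cost and the mean second stage cost, some parameter encodes the $1/2$-approximation of Escoffier et al. (2010); see Parmentier (2021, Section 4.3). Hence $\inf L\le1/2$. For fixed $\rho$, $\kappa$ and $\delta$, every empirical minimizer thus has expected relative gap at most $1/2+O(\sqrt{d/n})$. This replaces the $n^{-1/4}$ rate of the perturbed analysis.

**Solving the learning problem.** For fixed $d$ and $\gamma\le1/2$, we can minimize $\hat L_n$ within $\gamma$ using only $(\kappa\rho/\gamma)^{O(d\log2d)}$ evaluations of $\hat L_n$. Define
$$\Delta(w,w')=\frac1n\sum_{i=1}^n\frac{|T_i(w)\setminus T_i(w')|}{r_i}.$$
List one point in each face of the arrangement of the hyperplanes $(\phi_e-\phi_f)^\perp$ of the training instances. This takes polynomial time for rational features and requires no cost evaluation. Keep a maximal subset with pairwise distances $\Delta$ above $\gamma/\kappa$. It contains a $\gamma$-optimal point, and the partition built in the proof below bounds its size.

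**Proof of Theorem 2.** Fix the training set and let $R=\prod_ir_i$. Take $R/r_i$ copies of the graph of $x_i$ for each $i$, and glue all the copies at one vertex. The resulting graph has at most $\rho nR$ edges, and its spanning trees have $nR$ edges. Its minimum spanning tree is the union of those of the copies, so $|T(w)\setminus T(w')|=nR\,\Delta(w,w')$. Theorem 1 therefore bounds the number of parts needed to partition $\mathbb R^d$ into sets of $\Delta$-diameter at most $\varepsilon$.

Given $\eta\in(0,1]$, take $\varepsilon=\eta^2/(2\kappa)$. Since losses lie in $[0,1]$, two points of the same part satisfy
$$\frac1n\sum_i\big(\ell(w,x_i)-\ell(w',x_i)\big)^2\le\kappa\,\Delta(w,w')\le\eta^2.$$
The empirical $L_2$ covering number $N_2(\eta)$ of the loss class thus satisfies
$$\log N_2(\eta)\le CD\,\big(1+3\log(1/\eta)\big)^2.$$
By Dudley's inequality, its Rademacher complexity is at most
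$$12\int_0^1\sqrt{\frac{\log N_2(\eta)}n}\,d\eta\le C\sqrt{\frac Dn}.$$
By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$, $\sup_w|L(w)-\hat L_n(w)|$ is at most twice this complexity plus $\sqrt{\log(2/\delta)/(2n)}$. The theorem follows. ∎

## 4 Lower bounds

A *learner* is any map, possibly randomized, from training sets to parameters $\hat w\in\mathbb R^d$.

**Theorem 3.** *Let $d\ge2$, let $q\ge2$ be a power of two, and let $n\ge d\log_2q$. In each of the following classes, for every learner, there is a distribution such that*
$$\mathbb E\,L(\hat w)-\inf L\ge c\sqrt{d\log q/n}.$$

1. *The $(\rho,\kappa)$-regular two stage spanning tree instances, provided that $\rho\ge4$, $\kappa\ge16$ and $q\le\lfloor\kappa/4\rfloor\rho/8$.*
2. *The stochastic vehicle scheduling instances with $3q+1$ tasks whose compatibility graph is a tree, with the flow layer and the cost per task as loss.*
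3. *The greedy layers on matroids of rank $2q^3$ with at most $16q^3$ elements, with element costs in $\{0,1\}$ and the average cost in the basis as loss.*

Taking $q$ maximal in the first item gives the lower bound $c\sqrt{d\log(\kappa\rho)/n}$. It matches Theorem 2 when $\kappa$ or $d$ is bounded. A similar factor $d\log q$ appears in linear classification with $q$ classes (Daniely and Shalev-Shwartz, 2014).

In the other two items, the density and the Lipschitz constant are bounded, and yet the excess risk grows with the size. Theorem 2 is thus not a consequence of sparsity or of the matroid exchange property. The third construction is in the spirit of the parametric matroid lower bound of Eppstein (1998).

We use the following form of Assouad's lemma, proved in Appendix B.

**Lemma 5.** *Let $(x_a^0,x_a^1)$, $a=1,\dots,k$, be pairs of instances, let $\alpha\in\mathbb R$ and $g>0$, and write $y_a^\beta(w)=\ell(w,x_a^\beta)-\alpha$. Suppose that:*

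- *for all $w$ and $a$, both $y_a^0(w)$ and $y_a^1(w)$ are nonnegative, and their sum is at least $g$;*
- *for every $\sigma\in\{0,1\}^k$, some $w$ satisfies $y_a^{\sigma_a}(w)=0$ and $y_a^{1-\sigma_a}(w)=g$ for all $a$.*

*Then, for $n\ge k$, every learner has expected excess risk at least $\frac g{16}\sqrt{k/n}$ on some distribution supported on these instances.*

**Proof of Theorem 3.** Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be the standard basis. For $1\le i<d$ and $0\le j<q$, let $\psi_{ij}=j^2\mathbf e_0-2j\,\mathbf e_i$. For $t\in\{0,\dots,q-1\}^{d-1}$, let $w(t)=(1,t)$. Then
$$\langle w(t),\psi_{ij}\rangle=(j-t_i)^2-t_i^2$$
lies in $(-q^2,q^2)$ and is minimized only at $j=t_i$.

We build one pair of instances for each coordinate $i$ and each binary position, so that $k=(d-1)\log_2q$. Write $\mathrm{bit}(j)$ for the digit of $j$ in that position. The two instances $x^0,x^1$ of a pair differ only in their costs, so the layer returns the same solution on both. We check the first hypothesis of Lemma 5, and that $y^\beta(w(t))$ equals $0$ if $\mathrm{bit}(t_i)=\beta$ and $g$ otherwise. The second hypothesis then follows by choosing the digits of $t$.

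*1. Spanning trees.* Let $\lambda=\lfloor\kappa/4\rfloor$ and let $p\ge q$ be an integer. Take a path on $(\lambda-1)p$ vertices, whose edges cost $0$ in both stages. Add $p$ vertices, and join each of them to $q$ vertices of the path by edges labeled $j=0,\dots,q-1$. In $x^\beta$, edge $j$ costs $\mathbf 1[\mathrm{bit}(j)\ne\beta]$ in the first stage and $1$ in the second.

The best solution with no first stage edge costs $p$, so the loss $\mathrm{cost}/p$ lies in $[0,1]$. We have $r=\lambda p-1$ and $m\le2r+4rq/\lambda\le\rho r$. With (1), this shows that the instances are $(\rho,\kappa)$-regular.

The first stage copies have feature $-q^2\mathbf e_0$ on the path and $\psi_{ij}$ on edges labeled $j$. All second stage copies have feature $q^2\mathbf e_0$. At $w(t)$, the layer selects the path and the edges labeled $t_i$, all in the first stage, which gives the required losses with $\alpha=0$ and $g=1$. For an arbitrary $w$, each added vertex costs at least $1$ in one of the two instances. The two costs thus sum to at least $p$, and this remains true after the decoder caps each at $p$.

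*2. Vehicle scheduling.* Take a path $v_0,\dots,v_{2q}$ and leaves $z_0,\dots,z_{q-1}$. Attach $z_j$ to the left of $v_0$ if $\mathrm{bit}(j)=0$, and to the right of $v_{2q}$ otherwise. The $q+1$ vertices $v_0,v_2,\dots,v_{2q}$ are morning tasks, and the other $2q$ vertices are afternoon tasks. Choose the scheduled travel times so that a vehicle can chain two tasks exactly when they are adjacent. Solutions are then matchings.

An arc has type $0$ if it goes left from its morning task, and type $1$ if it goes right. A vehicle costs $1$. In $x^\beta$, an arc causes a delay of cost $1$ if its type is not $\beta$, and no delay otherwise. The total cost is $2q$, plus the number of unmatched morning tasks, plus the number of delayed arcs. Each morning task contributes to at least one of the two instances. The first hypothesis thus holds with $\alpha=2q/(3q+1)$ and $g=(q+1)/(3q+1)\ge1/3$.

Give feature $0$ to the depot arcs, $-2q^2\mathbf e_0$ to the path arcs, and $-q^2\mathbf e_0+\psi_{ij}$ to the arc into $z_j$. At $w(t)$, leaf arcs have weights in $(-2q^2,0)$. A matching has at most $q$ path arcs and at most $q+1$ arcs in total. The unique optimum therefore consists of $q$ path arcs and the arc into $z_{t_i}$. All its arcs have type $\mathrm{bit}(t_i)$, as required.

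*3. Matroids.* Let $X$ be a box of $q^2\times2q$ points in the lattice $\mathbb Z\mathbf e_0+\mathbb Z\mathbf e_i$. The elements are the distinct pairs $(\mathrm{bit}(j),\,u+\psi_{ij})$ with $u\in X$ and $0\le j<q$. Their second components lie in a box of $4|X|$ points, so there are at most $8|X|$ elements.

Join $(\mathrm{bit}(j),u+\psi_{ij})$ to $u$ for all $u$ and $j$, and take the transversal matroid of this bipartite graph. It has rank $|X|$. The feature of an element is its second component. In $x^\beta$, an element costs $1$ if its first component is not $\beta$, and $0$ otherwise. The two losses always sum to $1$.

If a basis is matched to $X$ using indices $j(u)$, its weight is $\sum_u\langle w,u+\psi_{i,j(u)}\rangle$. At $w(t)$, this is minimal only if every $j(u)$ equals $t_i$. The hypotheses hold with $\alpha=0$ and $g=1$. ∎

## 5 Single machine scheduling

We now turn to the pipeline for $1|r_j|\sum_jC_j$, without post-processing. An instance has $s$ jobs, with processing times in $[0,1]$ and release dates $r_j$ in $[0,s]$. The instances of Parmentier (2021) have this form after a change of time unit. The layer schedules the jobs in the order $\prec_w$, and the loss is $\sum_jC_j/(2s^2)\in[0,1]$.

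**Theorem 4.**

1. *For $d\ge3$ and every $n$, there is a distribution for which, on every training set, some empirical minimizer has excess risk at least $3/16$.*
2. *For $n\ge8d$, there is a learner that satisfies, for every distribution and whatever the number of jobs,*
$$\mathbb E\,L(\hat w)-\inf L\le C\Big((d/n)^{1/3}+d/\sqrt n\Big)\sqrt{\log n}.$$

A single late job placed too early delays all the others, so the loss is sensitive to very small changes of the order. This explains the first item. The second holds because keeping late jobs away from the front is a convex constraint on $w$. Our learner is a compression scheme (Littlestone and Warmuth, 1986), similar to the one Daniely and Shalev-Shwartz (2014) use for multiclass prediction.

**Lemma 6.** *Let $\gamma\in(0,1/2]$ and $M=(2d/\gamma)^{Cd}(2+1/\gamma)^{1/\gamma}$. Each instance $x$ has a family of at most $M$ cones, each defined by finitely many strict or weak homogeneous linear inequalities, with the following property. Every $w$ lies in a cone of the family on which $\ell(\cdot,x)\le\ell(w,x)+17\gamma$.*

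*Proof.* Apply Lemma 1 with unit weights on all pairs of jobs and $\theta=\gamma^2$, and fix one of its cones $\Omega$. If $\gamma s\le1$, all pairs are settled on $\Omega$, and we put $\Omega$ in the family. Otherwise, let $g=\lceil\gamma s\rceil\le2\gamma s$.

Call a job *stable* if it belongs to at most $g$ unsettled pairs. Fewer than $g$ jobs are unstable, and the position of a stable job varies by at most $g$ over $\Omega$.

Let $P_w(k)$ be the total processing time of the first $k$ jobs for $\prec_w$, and let $R_w(k)$ be their largest release date. The $k$th completion time is
$$C_w(k)=\max_{1\le l\le k}\big(R_w(l)+P_w(k)-P_w(l-1)\big).\tag{3}$$
Let $w,w'\in\Omega$. A job among the first $k$ for $w$ but not for $w'$ is either unstable, or has its position for $w$ in $(k-g,k]$. Hence
$$|P_w(k)-P_{w'}(k)|\le2g.\tag{4}$$

Fix a reference point of $\Omega$. For $1\le a\le s/g$, choose a stable job $z_a$ whose reference position is in $((a-1)g,ag]$. Its position stays in $((a-2)g,(a+1)g]$ throughout $\Omega$. Given $w\in\Omega$, let $\tau_a$ be the largest release date among $z_a$ and its predecessors for $\prec_w$, rounded up to a multiple of $g$. Define
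$$K=\{w'\in\Omega:\ z_a\prec_{w'}j\ \text{ whenever }r_j>\tau_a\}.$$
This cone contains $w$. For each $\Omega$, there are at most $(2+1/\gamma)^{1/\gamma}$ possible vectors $\tau$, which gives the bound $M$.

Let $w'\in K$ and $l\le s-4g$, and take $a=\lceil l/g\rceil+2$. The first $l$ jobs for $w'$ come before $z_a$, while $z_a$ is among the first $l+4g$ jobs for $w$. Therefore
$$R_{w'}(l)\le\tau_a\le R_w(l+4g)+g.$$
Combining this with (3), (4) and $P_w(l+4g-1)\le P_w(l-1)+4g$, we obtain $C_{w'}(k)\le C_w(k+4g)+9g$ for $k\le s-4g$. There are at most $4g$ other completion times, each at most $2s$. The sum of the completion times thus increases by at most $17gs$, and the loss by at most $17\gamma$. ∎

**Proof of Theorem 4.** *1.* Let $s=2^{2n}$, and let $w(t)=(1,t,t^2,0,\dots,0)$ for $0\le t<s$. For each of the $2n$ binary positions, we build an instance with $s$ jobs of unit length. Half of them have release date $0$ and feature $0$. The others are indexed by the integers $j<s$ with $\mathrm{bit}(j)=1$. They have release date $s$, and features such that $\langle w(t),\phi_j\rangle=(t-j)^2-1/2$.

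If $\mathrm{bit}(t)=0$, the early jobs come first. This schedule is optimal and costs $3s^2/4+s/2$. If $\mathrm{bit}(t)=1$, a late job comes first and the cost is $3s^2/2+s/2$, so the loss is larger by $3/8$.

Take the uniform distribution on these $2n$ instances. The parameter $w(0)$ is optimal on all of them. Let $t$ have digit $0$ in the positions observed in the training set, and digit $1$ elsewhere. Then $w(t)$ is an empirical minimizer with excess risk at least $3/16$.

*2.* Let $\gamma=(d/n)^{1/3}$. For each instance, fix a numbering and a description of the cones of Lemma 6. For such a cone $K$, let $K^+\subseteq K$ be the closed polyhedron obtained by replacing each strict inequality $\langle a,w\rangle>0$ by $\langle a,w\rangle\ge1$.

The learner computes an empirical minimizer $w^\circ$, and takes for each $x_i$ the cone $K_i$ that Lemma 6 associates with $w^\circ$. The intersection $\bigcap_iK_i^+$ contains a large multiple of $w^\circ$. The learner returns its point $\hat w$ of minimum Euclidean norm. By Lemma 6,
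$$\mathbb E\,\hat L_n(\hat w)\le\mathbb E\min\hat L_n+17\gamma\le\inf L+17\gamma.$$

By the optimality conditions and Carathéodory's theorem, $\hat w$ is already the minimum norm point subject to at most $d$ of the constraints. It is therefore the minimum norm point of the intersection of at most $d$ of the $K_i^+$. So $\hat w$ is described by a list $I$ of $d$ pairs, each made of a training index and a cone number. There are at most $(nM)^d$ lists.

For a fixed list, let $w_I$ be the point it describes, or $0$ if there is none. This point is independent of the instances that $I$ does not name. Let $Z_I$ be the sum of $L(w_I)-\ell(w_I,x_i)$ over those instances. Hoeffding's lemma gives $\mathbb E\exp(uZ_I)\le\exp(u^2n/8)$ for all real $u$, and hence $\mathbb E\max_IZ_I\le\sqrt{nd\log(nM)/2}$. Since $n(L(\hat w)-\hat L_n(\hat w))\le\max_IZ_I+d$, we obtain
$$\mathbb E\,L(\hat w)-\inf L\le17\gamma+\frac dn+\sqrt{\frac{d\log(nM)}{2n}}.$$
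The result follows from $\log(nM)\le C(d+1/\gamma)\log n$. ∎

## 6 Conclusion

On sparse graphs, a Kruskal layer has a bounded number of macroscopically different outputs. For Lipschitz costs, it can therefore be learned by experience without perturbation, at the optimal rate and on instances of any size. The scheduling pipeline can also be learned independently of the size, provided the learner chooses carefully among near-minimizers. For vehicle scheduling, a guarantee independent of the size requires further assumptions or a weaker benchmark, such as the perturbed risk.

Two quantitative questions remain open. We do not know whether the factor $\min\{\log2d,\log(1/\varepsilon)\}$ can be removed from Theorem 1, and we do not know the optimal rate in Theorem 4. Our constants have not been optimized and are too large to prescribe the size of a practical training set.

## A Proof of Lemma 1

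Represent a pair $\{e,f\}$ by the vector $a=\phi_e-\phi_f$. Consider a cone $\Omega=\{\sum_i\lambda_iv_i:\lambda_i>0\}$ with at most $d$ generators. The sign of $\langle a,\cdot\rangle$ is nonconstant on $\Omega$ exactly when $\langle a,v_i\rangle>0>\langle a,v_j\rangle$ for some $i,j$. We then say that $a$ *crosses* $\Omega$. A pair that does not cross $\Omega$ is settled on it.

Any $k$ linear forms have at most $(2k+1)^d$ sign vectors on $\mathbb R^d$. The sets of vectors crossing a cone therefore have at most $(2k+1)^{d^2}$ traces on $k$ vectors, and their VC dimension is $O(d^2\log2d)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), a set system of VC dimension $v$ has a set of $O((v/\theta)\log(2v/\theta))$ points that meets every member of relative weight above $\theta$. Take such a set and add the $d$ coordinate vectors. We obtain $q\le(2d/\theta)^C$ vectors.

The hyperplanes orthogonal to these vectors define a complete fan of pointed cones. Its barycentric subdivision partitions $\mathbb R^d$ into the origin and relatively open simplicial cones, one for each chain of nonzero faces. Each of these cones lies in a single relatively open face, so none of the $q$ vectors crosses it. The pairs that cross it therefore have weight at most $\theta|\mu|$.

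It remains to count the chains. There are at most $(2q+1)^d$ choices for the largest face. A saturated chain descending from it is determined by one hyperplane per step, which gives at most $q^d$ choices. Each saturated chain has at most $2^d$ subchains. The total is at most $(2d/\theta)^{Cd}$. ∎

## B Proof of Lemma 5

Let $\eta=\frac18\sqrt{k/n}$. Under $P_\sigma$, draw $a$ uniformly, and return $x_a^{\sigma_a}$ with probability $1/2+\eta$ and $x_a^{1-\sigma_a}$ otherwise. Given $a$, the expectation of $\ell(w,x)-\alpha$ is
$$(\tfrac12-\eta)(y_a^0+y_a^1)+2\eta\,y_a^{\sigma_a}\ \ge\ (\tfrac12-\eta)g+2\eta\,y_a^{\sigma_a}.$$
By the second hypothesis, some parameter attains $(\frac12-\eta)g$ for every $a$. The excess risk of $\hat w$ is thus at least $\frac{2\eta}k\sum_ay_a^{\sigma_a}(\hat w)$.

Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $a$. The Kullback–Leibler divergence between $P_\sigma^n$ and $P_{\sigma'}^n$ is at most $16\eta^2n/k=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $y_a^0$ and $y_a^1$ are nonnegative and sum to at least $g$,
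$$\mathbb E_\sigma\,y_a^{\sigma_a}(\hat w)+\mathbb E_{\sigma'}\,y_a^{\sigma'_a}(\hat w)\ge g/2.$$
Averaging over $\sigma$ gives an expected excess risk of at least $\eta g/2=\frac g{16}\sqrt{k/n}$. ∎
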